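# A Local Kraft Inequality for Mixing Least-Squares Regressions

Claude

*Autonomous unpublished manuscript*

***Abstract*—For Gaussian regression, Leung and Barron proved an exact oracle inequality for mixtures of least-squares projections, in which each model is charged a complexity that satisfies Kraft's inequality. We show that Kraft's inequality need only hold locally, with each model discounted exponentially in its distance from the model at hand. For their mixture, at a higher temperature, the distance is the squared Frobenius norm of the difference of the projections. An explicit shrinkage step replaces it by the trace norm, which can be much larger. Up to constants, the first distance is the best possible for convex mixtures and the second is the best possible for all estimators. In particular, there are classes of $M$ models on which the shrunken mixture has regret at most $8\sigma^2/M$, while every convex mixture has regret at least $(2-o(1))\sigma^2\log M$. Any class with one model per dimension, nested or not, can be mixed with regret at most $34\sigma^2$. For leading-term models, the original mixture has bounded regret exactly when its temperature is at least $4\sigma^2$.**

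***Index Terms*—Complexity, exponential weights, Kraft's inequality, oracle inequalities, principal angles, shrinkage, trace norm, unbiased risk estimate.**

## I. Introduction

When several linear models are available for a regression, their least-squares fits can be combined into an estimator whose risk is nearly that of the best one. Leung and Barron [1] expressed the cost of doing so as a description length. Each model is given a codeword, and their mixture exceeds the risk of any model by at most a multiple of the length of its codeword.

This accounting ignores how the models lie relative to one another. A code must distinguish a model from all the others, including those so different from it that the two will seldom share the weight. We ask whether the complexities have to satisfy Kraft's inequality at all and, if not, which geometric condition takes its place.

The unbiased risk estimate in [1] suggests where to look. It contains a negative term, the dispersion of the fits about their mixture. Leung and Barron observe that a class of dissimilar models should make this term large, but their bounds use it only to cancel the cost of data-dependent weights. We show that it can also pay for the entropy of the weights.

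### A. Overview

We observe $Y=\mu+\epsilon$ in $\mathbb R^n$, with $\mu$ arbitrary and $\epsilon\sim\mathcal N(0,\sigma^2I)$. The variance is known, and we take $\sigma^2=1$. Let $\mathcal M$ be a class of $M$ linear subspaces. Model $m$ has dimension $d_m$, orthogonal projection $P_m$, and fit $\hat\mu^m=P_mY$. Its risk and the unbiased estimate of that risk are

$$r_m=\|P_m\mu-\mu\|^2+d_m,\qquad \hat r_m=\|Y-\hat\mu^m\|^2+2d_m-n. \tag{1}$$

Put $r_*=\min_m r_m$. The *regret* of an estimator is the supremum over $\mu$ of its mean-squared error minus $r_*$.

Given $\beta>0$ and positive numbers $\pi_m=e^{-C_m}$, the mixture of [1], at temperature $2/\beta$, is

$$\hat\mu=\sum_m w_m\hat\mu^m,\qquad w_m=\frac{\pi_m e^{-\beta\hat r_m/2}}{\sum_k\pi_ke^{-\beta\hat r_k/2}}. \tag{2}$$

If $\beta\le1/2$ and Kraft's inequality $\sum_m\pi_m\le1$ holds, its risk $r$ satisfies

$$r\le\min_m\Big\{r_m+\frac2\beta C_m\Big\}. \tag{3}$$

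With equal $\pi_m$ and $\beta=1/2$, the regret is at most $4\log M$.

We measure the separation of two models in two ways:

$$D_1(m,k)=\operatorname{tr}|P_m-P_k|,\qquad D_2(m,k)=\operatorname{tr}(P_m-P_k)^2,$$

where $|A|=(A^2)^{1/2}$. The eigenvalues of $P_m-P_k$ lie in $[-1,1]$, and $\operatorname{tr}P_mP_k\le\min(d_m,d_k)$. Therefore

$$D_1(m,k)\ge D_2(m,k)\ge|d_m-d_k|. \tag{4}$$

For subsets of an orthonormal basis, both quantities equal the Hamming distance. For models of equal dimension with principal angles $\theta_i$, they are $2\sum\sin\theta_i$ and $2\sum\sin^2\theta_i$.

We say that $\pi$ satisfies the *local Kraft inequality* for $cD$ if

$$\sum_{k\in\mathcal M}\pi_k\,e^{-cD(m,k)}\le1\qquad\text{for every }m\in\mathcal M. \tag{5}$$

The case $c=0$ is Kraft's inequality. For $c>0$, the total mass of $\pi$ can be arbitrarily large.

Our main result, Theorem 4, says that (3) remains true under (5). For the mixture (2), we may take $D=D_2$. For the *shrunken mixture*

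$$\tilde\mu=\sum_{m,k}w_mw_k\big(I-\tau|P_m-P_k|\big)\hat\mu^m,\qquad \tau=\tfrac12-\beta, \tag{6}$$

we may take $D=D_1$. This estimator shrinks each fit in the directions where its model differs from the other models that carry weight. With equal $\pi_m$ and $\beta=1/4$, its risk $\tilde r$ satisfies

$$\tilde r\le r_*+8\max_m\log\sum_k e^{-D_1(m,k)/32}. \tag{7}$$

Thus the number of models is replaced by an effective number of neighbors.

Section IV contains converses. Up to constants, no function of the principal angles can improve on $D_1$ in (7), whatever the estimator, and none can improve on $D_2$ for convex mixtures. So the step outside the convex hull in (6) is necessary.

The constant $c$ in our theorem vanishes at $\beta=1/2$, the value favored in [1]. Section V gives a different local bound for that case. It also settles a question raised by the simulations in [1, Sec. VI], where the regret for the $n+1$ leading-term models appeared to stay below $\log n$. That regret is bounded in $n$ for each $\beta\le1/2$. It is at least of order $\sqrt n$ for each $\beta>1/2$, including the Bayes choice $\beta=1$.

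### B. Background

The order $\log M$ is optimal for the worst class of $M$ fixed vectors (Tsybakov [2]) and for the worst class of $M$ projections (Bellec [3]). Inequalities like (3) have been extended to continuous priors by Dalalyan and Tsybakov [4] and to affine estimators in [3], [5], [6]. See Peng [7] for a recent account. These results use a probability prior.

Smaller remainders are known for ordered smoothers, which for projections means nested models. Kneip [8] obtained a remainder of order $1+\sqrt{r_*}$ for selection by $\hat r_m$. For exponential weights, Golubev [9] and Chernousova *et al.* [10] obtained order $\log(2+r_*)$.

The closest work is that of Bellec and Yang [11]. They show that a different convex mixture, $Q$-aggregation, has regret at most $C(1+\log q)$ on a union of $q$ ordered families, with $C$ an unspecified constant. Their proof slices the class according to $\mathbb E\|\hat\mu^m-\hat\mu^k\|^2$, a device we borrow in Section V. For projections, Corollary 5 contains their risk bound, with explicit constants and no nesting. By Corollary 8, neither $Q$-aggregation nor any other convex mixture can satisfy (7). Their results also cover deviations and smoothers other than projections, which ours do not.

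Mourtada *et al.* [12], following Catoni's localization idea, sharpen the bound of [1] for a dictionary of fixed vectors. Their localization is in terms of the unknown risks, whereas (5) involves only the known geometry of the class.

Mixtures of shrinkage estimators go back to George [13]. Chen *et al.* [14] use a shrinkage effect to show that stacking nested regressions improves on the model selected from the data. To our knowledge, neither the estimator (6) nor the role of the trace norm has appeared before.

## II. Risk Assessment and Distances Between Models

### A. The Dispersion Term

We use Stein's identity [15], $\mathbb E\,\epsilon\cdot g(Y)=\mathbb E\operatorname{div}g(Y)$. It implies that $\|Y-g\|^2+2\operatorname{div}g-n$ is an unbiased estimate of the risk of $g(Y)$. Every field to which we apply it is smooth and, together with its derivatives, of polynomial growth.

Write $e_m=\hat\mu^m-\hat\mu$, and let $\langle\cdot\rangle$ denote the average over pairs $(m,k)$ with weights $w_mw_k$. Since $\nabla\hat r_m=2(Y-\hat\mu^m)$,

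$$\nabla w_m=\beta w_me_m. \tag{8}$$

The dispersion is $V=\sum_mw_m\|e_m\|^2$. Because $\sum_m w_me_m=0$,

$$\langle\|e_m+e_k\|^2\rangle=\langle\|e_m-e_k\|^2\rangle=2V,\qquad e_m-e_k=(P_m-P_k)Y. \tag{9}$$

We have $\|Y-\hat\mu\|^2=\sum w_m\|Y-\hat\mu^m\|^2-V$, and (8) gives $\operatorname{div}\hat\mu=\sum w_md_m+\beta V$. Hence the unbiased risk estimate of $\hat\mu$ is

$$\hat r=\sum_mw_m\hat r_m-(1-2\beta)V, \tag{10}$$

as in [1, Corollary 2].

One more identity will be useful. Fix $m$ and put

$$\eta_k=\epsilon\cdot(P_k-P_m)Y-(d_k-d_m).$$

Stein's identity applied to $\hat\mu-\hat\mu^m$ gives

$$\beta\,\mathbb EV=\mathbb E\sum_kw_k\eta_k. \tag{11}$$

None of these formulas requires $\pi$ to be normalized.

### B. The Frobenius Distance

For a fixed pair, $\mathbb E\|(P_m-P_k)Y\|^2\ge D_2(m,k)$. The weights, however, might favor pairs whose fits happen to be close. This costs at most a factor $1+\beta$.

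*Lemma 1:* For every $\beta>0$ and every $\mu$,

$$\mathbb E\langle D_2\rangle\le2(1+\beta)\,\mathbb EV.$$

*Proof:* Fix $m,k$. Put $\Delta=P_m-P_k$, $\psi=w_mw_k$, and $\nu=\mathbb E[\psi Y]/\mathbb E\psi$. Since $\mathbb E[\psi(Y-\nu)]=0$,

$$a_{mk}:=\mathbb E\big[\psi\,\epsilon\cdot\Delta^2(Y-\nu)\big]=\mathbb E\big[\psi\|\Delta(Y-\nu)\|^2\big]\le\mathbb E\big[\psi\|\Delta Y\|^2\big].$$

Apply Stein's identity to $\psi\Delta^2(Y-\nu)$. By (8), and because $\Delta$ is a contraction,

$$\begin{aligned}
D_2(m,k)\,\mathbb E\psi&=a_{mk}-\beta\,\mathbb E\big[\psi\,(e_m+e_k)\cdot\Delta^2(Y-\nu)\big]\\
&\le\Big(1+\frac\beta2\Big)a_{mk}+\frac\beta2\,\mathbb E\big[\psi\|e_m+e_k\|^2\big].
\end{aligned}$$

Sum over $m,k$ and use (9). □

### C. Shrinkage and the Trace Distance

A small angle $\theta$ between two models contributes only about $\theta^2$ to the dispersion of the noise. Shrinking that direction by a fraction $\theta$, however, lowers the variance by about $\theta$. We will see that the dispersion is large enough to pay for the resulting bias.

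We need some facts from the classical algebra of two projections (see, e.g., [16]).

*Lemma 2:* The matrix $A=|P_m-P_k|$ commutes with $P_m$ and $P_k$, and

$$\operatorname{tr}AP_m+\operatorname{tr}AP_k=D_1(m,k).$$

*Proof:* Let $\Delta=P_m-P_k$. Then $P_m\Delta^2=P_m-P_mP_kP_m=\Delta^2P_m$, and similarly for $P_k$. So both projections commute with the square root $A$ of $\Delta^2$.

The matrix $B=I-P_m-P_k$ satisfies $B\Delta+\Delta B=0$. If $\Delta v=\lambda v$ with $\lambda\ne0$, it follows that $v\cdot Bv=0$. Computing the trace in an eigenbasis of $\Delta$ gives $\operatorname{tr}AB=0$, which is the claimed identity. □

*Theorem 3:* For $1/4\le\beta\le1/2$, the unbiased risk estimate $\hat r_{\rm sh}$ of the shrunken mixture (6) satisfies, for every $Y$,

$$\hat r_{\rm sh}\le\sum_mw_m\hat r_m-\tau\langle D_1\rangle. \tag{12}$$

The reduction in (12) depends on the data only through the weights. It is present even when all the fits coincide.

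*Proof:* Put $A_{mk}=|P_m-P_k|$, $T_{mk}=A_{mk}P_mY$, and $T=\langle T_{mk}\rangle$. Then $\tilde\mu=\hat\mu-\tau T$, so

$$\hat r_{\rm sh}=\hat r+2\tau(Y-\hat\mu)\cdot T+\tau^2\|T\|^2-2\tau\operatorname{div}T.$$

By Lemma 2, $T_{mk}=P_mA_{mk}Y$ lies in $m$ and is therefore orthogonal to $Y-\hat\mu^m$. Hence

$$(Y-\hat\mu)\cdot T=\langle e_m\cdot T_{mk}\rangle.$$

By (8) and Lemma 2,

$$\operatorname{div}T=\tfrac12\langle D_1\rangle+\beta\langle(e_m+e_k)\cdot T_{mk}\rangle.$$

Now $1-2\beta=2\tau$ and $e_m-\beta(e_m+e_k)=\frac12(e_m-e_k)+\tau(e_m+e_k)$. With (10), this gives

$$\begin{aligned}
\hat r_{\rm sh}={}&\sum_mw_m\hat r_m-\tau\langle D_1\rangle-2\tau V+\tau^2\|T\|^2\\
&+\tau\langle(e_m-e_k)\cdot T_{mk}\rangle+2\tau^2\langle(e_m+e_k)\cdot T_{mk}\rangle.
\end{aligned}\tag{13}$$

We bound the last two averages. Since $T_{mk}-T_{km}=A_{mk}(e_m-e_k)$ and $A_{mk}\preceq I$, symmetrizing in $m$ and $k$ gives

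$$\langle(e_m-e_k)\cdot T_{mk}\rangle=\tfrac12\langle(e_m-e_k)\cdot A_{mk}(e_m-e_k)\rangle\le V.$$

Next, $\|T_{mk}\|\le\|A_{mk}Y\|=\|e_m-e_k\|$, so $\langle\|T_{mk}-T\|^2\rangle\le2V-\|T\|^2$. As $\langle e_m+e_k\rangle=0$,

$$\begin{aligned}
\langle(e_m+e_k)\cdot T_{mk}\rangle&=\langle(e_m+e_k)\cdot(T_{mk}-T)\rangle\\
&\le\tfrac12\langle\|e_m+e_k\|^2\rangle+\tfrac12\langle\|T_{mk}-T\|^2\rangle\le2V-\tfrac12\|T\|^2.
\end{aligned}$$

Substitute both bounds in (13). The terms in $\|T\|^2$ cancel. The terms in $V$ add up to $-\tau(1-4\tau)V$, which is nonpositive because $0\le\tau\le1/4$. □

*Remark:* Suppose the models are subsets of the coordinates, and let $c_i=\sum_{m\ni i}w_m$. Then $\hat\mu_i=c_iY_i$ and

$$\tilde\mu_i=c_i\big(1-\tau(1-c_i)\big)Y_i.$$

In this case the shrinkage requires only the coefficients already computed for $\hat\mu$.

## III. Risk Bounds Under the Local Kraft Inequality

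### A. The Oracle Inequality

We state the bounds in terms of the soft minimum

$$R_\pi(\mu)=-\frac2\beta\log\sum_m\pi_me^{-\beta r_m/2}\ \le\ \min_m\Big\{r_m+\frac2\beta C_m\Big\}.$$

*Theorem 4:* Let $\kappa=\beta(1-2\beta)/4$.

(a) Suppose $0<\beta\le1/2$ and $\pi$ satisfies the local Kraft inequality for $\kappa D_2/(1+\beta)$. Then the mixture (2) has risk $r\le R_\pi(\mu)$ for every $\mu$.

(b) Suppose $1/4\le\beta\le1/2$ and $\pi$ satisfies the local Kraft inequality for $\kappa D_1$. Then the shrunken mixture (6) has risk $\tilde r\le R_\pi(\mu)$ for every $\mu$. Moreover, for every $Y$,

$$\hat r_{\rm sh}\le\min_m\Big\{\hat r_m+\frac2\beta C_m\Big\}.$$

At $\beta=1/2$ we have $\kappa=0$ and $\tilde\mu=\hat\mu$, and the theorem reduces to the bound of [1].

*Proof:* Let $Z=\sum_m\pi_me^{-\beta\hat r_m/2}$. As in [1], taking logarithms in (2) and averaging gives

$$\sum_kw_k\hat r_k=-\frac2\beta\log Z+\frac2\beta\sum_kw_k\log\frac{\pi_k}{w_k}.$$

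Suppose (5) holds for $cD$. For each $m$, Jensen's inequality gives

$$\sum_kw_k\Big[\log\frac{\pi_k}{w_k}-cD(m,k)\Big]\le\log\sum_k\pi_ke^{-cD(m,k)}\le0.$$

Averaging over $m$ with weights $w_m$, we obtain

$$\sum_kw_k\hat r_k-\frac{2c}\beta\langle D\rangle\le-\frac2\beta\log Z. \tag{14}$$

In case (b), $2c/\beta=\tau$, so the left side is at least $\hat r_{\rm sh}$ by Theorem 3. In case (a), $2c/\beta=(1-2\beta)/(2+2\beta)$, so its expectation is at least $r$ by (10) and Lemma 1.

The right side of (14) is at most $\hat r_m+2C_m/\beta$ for each $m$. It is also concave in the vector $(\hat r_m)$, so its expectation is at most $R_\pi(\mu)$. □

### B. Complexity Assignments

*Corollary 5:* Let $\beta=1/4$.

(a) With equal $\pi_m$, the shrunken mixture satisfies (7). The mixture (2) satisfies the same bound with $D_2/40$ in place of $D_1/32$.

(b) Let $q(d)$ be the number of models of dimension $d$, and take $\pi_m$ proportional to $1/q(d_m)$. Then

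$$\tilde r\le\min_m\{r_m+8\log q(d_m)\}+34.$$

The mixture (2) satisfies the same bound with $36$ in place of $34$.

*Proof:* Here $\kappa=1/32$ and $\kappa/(1+\beta)=1/40$. Multiplying $\pi$ by a constant changes neither estimator. For (a), choose the largest constant for which (5) holds.

For (b), (4) shows that with either distance

$$\sum_k\frac{e^{-cD(m,k)}}{q(d_k)}\le\sum_{j\in\mathbb Z}e^{-c|j|}=\coth(c/2).$$

Finally, $8\log\coth(1/64)<34$ and $8\log\coth(1/80)<36$. □

In the usual two-part code, one describes the dimension and then the model of that dimension. Part (b) says that the first description can be replaced by a constant.

For example, consider regular histograms indexed by the number of bins, or splines of a fixed degree indexed by the number of equally spaced knots. Such families are not nested in general. As long as their dimensions are distinct, the regret is at most $34$, whatever the sample size and the number of models.

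## IV. Converses

### A. Necessity for Exponential Weights

Condition (5) is inherited by subclasses, so Theorem 4(a) applies to the mixture over any subclass of $\mathcal M$. In this form it has a converse for every class.

*Theorem 6:* Let $0<\beta\le1/2$. Suppose that, for every nonempty subclass of $\mathcal M$, the mixture (2) over that subclass satisfies $r\le R_\pi(\mu)$ for all $\mu$, with $\pi$ restricted to the subclass and not renormalized. Then $\pi/2$ satisfies the local Kraft inequality for $3\beta D_2$.

*Proof:* Fix $m$ and $\rho\ge0$. Consider the mixture over the ball $\mathcal B_\rho=\{k:D_2(m,k)\le\rho\}$, at $\mu=0$. Put $\Delta_k=P_k-P_m$ and $Q=\mathbb E\sum_kw_k\|\Delta_kY\|^2$, so that $\mathbb EV\le Q$.

Stein's identity for $\sum_k w_k\Delta_k^2Y$, followed by the Cauchy–Schwarz inequality, gives

$$Q=\mathbb E\sum_kw_k\big[D_2(m,k)+\beta e_k\cdot\Delta_k^2Y\big]\le\rho+\beta Q.$$

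Thus $(1-\beta)\mathbb EV\le\rho$.

At $\mu=0$ we have $\hat r_k-\hat r_m=d_k-d_m-\eta_k$. By (4), (10), and (11),

$$r\ge d_m-\rho-(1-\beta)\mathbb EV\ge d_m-2\rho.$$

On the other hand, $R_\pi(0)\le d_m+\rho-(2/\beta)\log\pi(\mathcal B_\rho)$. Hence $\pi(\mathcal B_\rho)\le e^{3\beta\rho/2}$, and

$$\sum_k\pi_ke^{-3\beta D_2(m,k)}=\int_0^\infty3\beta e^{-3\beta\rho}\,\pi(\mathcal B_\rho)\,d\rho\le2.\qquad\square$$

### B. Lower Bounds for Arbitrary Procedures

Fix angles $\theta_1,\dots,\theta_d$ in $(0,\pi/2]$, and put $c_i=\sqrt{\cos\theta_i}$ and $b_i=\sqrt{1-\cos\theta_i}$. Note that $b_i\le\sin\theta_i$. Let $\phi_{j,i}$, for $0\le j\le M$ and $1\le i\le d$, be an orthonormal basis of $\mathbb R^{(M+1)d}$. We call $j$ the block index. For $m=1,\dots,M$, let model $m$ be spanned by the orthonormal vectors

$$u_{m,i}=c_i\phi_{0,i}+b_i\phi_{m,i},\qquad i=1,\dots,d. \tag{15}$$

These models represent $M$ separately contaminated versions of the same $d$ explanatory variables. Every pair has principal angles $\theta_1,\dots,\theta_d$, so all pairwise distances equal

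$$D_1=2\sum_i\sin\theta_i,\qquad D_2=2\sum_i\sin^2\theta_i.$$

By a *convex mixture* we mean $\sum_mw_m(Y)\hat\mu^m$ with arbitrary measurable weights in the simplex. This includes all selection rules, exponential weights, and $Q$-aggregation.

*Theorem 7:* For the class (15), the following hold as $M\to\infty$, uniformly in $d$ and in the angles.

(a) Every estimator has regret at least $(2-o(1))\log M-D_1/2$.

(b) Every convex mixture has regret at least $(2-o(1))\log M-D_2/2-2\sqrt{D_2\log M}$.

*Proof:* Fix $\delta\in(0,1)$ and put $a=(2-\delta)\log M$. We use priors under which $m$ is uniform and $\mu=\sum_i\zeta_iu_{m,i}$, with $\zeta$ independent of $m$. Then $r_*\le d$, so the regret is at least the average risk minus $d$. We bound separately the risk in block $0$ and the risk in the other blocks.

*Blocks $1$ to $M$.* The signal in these blocks is the vector $v=(b_i\zeta_i)_i$, placed in block $m$. Put $\Gamma=\|v\|^2$. Both priors below satisfy

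$$\mathbb E\Gamma=a,\qquad\operatorname{Var}\Gamma\le4a. \tag{16}$$

Revealing $\zeta$ can only lower the Bayes risk. Given $\zeta$, the posterior probability $p_k$ of block $k$ is proportional to $\exp(v\cdot Y_k)$, where $Y_k$ is the $k$th block of $Y$. The posterior variance of the signal is $\Gamma(1-\sum_kp_k^2)$, whose expectation is $\mathbb E\,\Gamma(1-p_m)$.

Let $z_k=v\cdot\epsilon_k/\sqrt\Gamma$. These are independent standard normals, independent of $\Gamma$, and

$$p_m\le\exp\Big[\sqrt\Gamma\Big(\sqrt\Gamma+z_m-\max_{k\ne m}z_k\Big)\Big].$$

In probability, $\Gamma/\log M\to2-\delta$ by (16), and $\max_{k\ne m} z_k/\sqrt{2\log M}\to1$. Thus $p_m\to0$ in probability. By the Cauchy–Schwarz inequality, $\mathbb E\,\Gamma p_m=o(\log M)$. These blocks therefore contribute at least $a-o(\log M)$, uniformly over priors satisfying (16).

*Block $0$, part (a).* Let $B=\sum_ib_i\le D_1/2$. The regret is always nonnegative, since the minimax risk over a single model is $d$. So it is at least $a-B$ when $B\ge a$, and we may assume $B<a$.

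Take the $\zeta_i$ independent and normal with variances $1/b_i$. Let $\zeta_1$ have mean $\sqrt{a-B}/b_1$, and let the others have mean zero. Then $\mathbb E\Gamma=a$ and

$$\operatorname{Var}\Gamma=2\sum_ib_i^2+4(a-B)b_1\le4a,$$

so (16) holds.

Even if $m$ is revealed, $\zeta_i$ has posterior variance $1/(1+b_i)$. The risk in block $0$ is thus at least

$$\sum_i\frac{c_i^2}{1+b_i}=\sum_i(1-b_i)=d-B.$$

Adding the two contributions and subtracting $d$ gives $a-B-o(\log M)$.

*Block $0$, part (b).* Take $\zeta_1=\sqrt a/b_1$ and all other $\zeta_i=0$, so that $\Gamma=a$. The error of a convex mixture in coordinate $(0,i)$ is

$$c_i^2\epsilon_{0,i}+c_ib_i\sum_kw_k\epsilon_{k,i}-c_1b_1(1-w_m)\sqrt a\;\mathbb 1_{\{i=1\}}.$$

Use $(x+y)^2\ge x^2+2xy$ with $x=c_i^2\epsilon_{0,i}$. The risk in block $0$ is at least

$$\sum_ic_i^4+2\,\mathbb E\min_k\sum_ic_i^3b_i\epsilon_{0,i}\epsilon_{k,i}-2\sqrt a.$$

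The first term is $d-D_2/2$. Given $\epsilon_0$, the $M$ sums in the second term are centered normal with variance at most $\sum_ib_i^2\epsilon_{0,i}^2$. The expectation of their minimum is therefore at least

$$-\Big(2\log M\sum_ib_i^2\Big)^{1/2}\ge-\sqrt{D_2\log M}.$$

Add the contribution of the other blocks and subtract $d$. Since $\delta$ is arbitrary, both claims follow. □

To interpret the theorem, suppose that (7) could be attained with some function $G$ of the principal angles in place of $D_1/32$. For the class (15) with $M=\lfloor e^G\rfloor$, the regret would be at most $8\log2$. Part (a) then forces

$$G\le\big(\tfrac14+o(1)\big)D_1\qquad\text{as }G\to\infty.$$

If the estimator is a convex mixture, part (b) forces $G\le\frac32D_2$ for large $G$. Both exponents in Corollary 5(a) are thus optimal up to constants, for every profile of angles.

*Corollary 8:* There are classes of $M$ models on which the shrunken mixture has regret at most $8/M$, while every convex mixture has regret at least $(2-o(1))\log M$.

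*Proof:* In (15), take $d\ge(32\log M)^2$ and $\sin\theta_i=32(\log M)/d$. Then $D_1=64\log M$ and $D_2\le2$. By (7), the shrunken mixture with $\beta=1/4$ has regret at most $8\log(1+1/M)$. The lower bound is Theorem 7(b). □

*Remark:* Theorem 7 concerns the worst class with given angles. We do not claim that (7) gives the minimax regret of each individual class. The best constant in its exponent lies between $1/32$ and $1/4$, and we have not determined it.

## V. The Critical Temperature

Throughout this section the $\pi_m$ are equal, unless stated otherwise, and there is no shrinkage. The letter $K$ denotes absolute constants.

### A. A Local Bound at $\beta=1/2$

At $\beta=1/2$ the dispersion disappears from (10). Distant models are still nearly harmless, for a different reason. A group of them adds to the risk only when its total weight is comparable, on a logarithmic scale, to that of the reference model. Such a near tie is unlikely.

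Fix $m$ and $\mu$. Put $\Delta_k=P_k-P_m$ and

$$S_k=\mathbb E\|\Delta_kY\|^2=\|\Delta_k\mu\|^2+D_2(m,k).$$

The next lemma is an analogue, for quadratic forms, of anti-concentration bounds for Gaussian maxima [17].

*Lemma 9:* Let $\mathcal S$ be a set of $N\ge1$ models with $S/2<S_k\le S$. Put

$$X=\log\sum_{k\in\mathcal S}e^{(\hat r_m-\hat r_k)/4},\qquad \ell=\log2N.$$

Then $\mathbb P(|X-x|\le1)\le K\sqrt{\ell/S}$ for every real $x$.

*Proof:* We may assume $\ell\le S/32$, since otherwise the claim is trivial. Let $\lambda_i$ be the eigenvalues of $\Delta_k$, and $\mu_i$ the coordinates of $\mu$ in a corresponding eigenbasis. For $0\le t\le1/4$,

$$\log\mathbb Ee^{t\eta_k}=\sum_i\Big[-t\lambda_i-\tfrac12\log(1-2t\lambda_i)+\frac{t^2\lambda_i^2\mu_i^2}{2(1-2t\lambda_i)}\Big]\le2t^2S_k.$$

Taking $t=\sqrt{\ell/S}$ gives

$$\mathbb E\max_{k\in\mathcal S}(\eta_k)_+\le\ell/t+2tS=3\sqrt{\ell S}. \tag{17}$$

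In the same basis,

$$\mathbb Ee^{-\|\Delta_kY\|^2/2}=\prod_i(1+\lambda_i^2)^{-1/2}\exp\Big[-\frac{\lambda_i^2\mu_i^2}{2(1+\lambda_i^2)}\Big]\le e^{-S_k/4}\le e^{-S/8}.$$

Let $E$ be the event that $\|\Delta_kY\|^2\ge S/8$ for all $k\in\mathcal S$. By Markov's inequality, it fails with probability at most $Ne^{-S/16}\le e^{-S/32}$.

Now form the auxiliary mixture (2) over $\mathcal S\cup\{m\}$, with $\beta=1/2$, $\pi_m=e^x$, and $\pi_k=1$ on $\mathcal S$. Call its weights $w'$ and its dispersion $V'$. By (11) and (17), $\mathbb EV'\le6\sqrt{\ell S}$.

We have $w'_m=1/(1+e^{X-x})$, so $w'_m(1-w'_m)>1/6$ when $|X-x|\le1$. If $E$ also holds, (9) gives

$$V'\ge w'_m\sum_{k\in\mathcal S}w'_k\|\Delta_kY\|^2\ge S/48.$$

Therefore $\mathbb P(|X-x|\le1)\le288\sqrt{\ell/S}+e^{-S/32}$. The last term is at most $\sqrt{32/S}$, and $\ell\ge\log2$. □

*Theorem 10:* Let $\beta=1/2$, and let $N_m(t)$ be the number of models $k$ with $D_2(m,k)\le t$. For every $\mu$, every $m$, and every $\rho>0$,

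$$r\le r_m+4\log N_m(\rho)+K\sum_{j\ge1}\frac{\big(\log2N_m(2^j\rho)\big)^{5/2}}{\sqrt{2^j\rho}}. \tag{18}$$

In particular, if there are at most $q$ models of each dimension, the regret is at most

$$4\log q+20\log\log(3q)+K.$$

Letting $\rho\to\infty$ in (18) recovers the remainder $4\log M$.

*Proof:* By (10),

$$r-r_m=4\,\mathbb E\sum_kw_k\log\frac{w_m}{w_k}.$$

For a set $\mathcal S$ of $N$ models with total weight $W$, Jensen's inequality gives

$$\sum_{k\in\mathcal S}w_k\log\frac{w_m}{w_k}\le W\log\frac{Nw_m}W. \tag{19}$$

The set $\{k:S_k\le\rho\}$ contains $m$ and has at most $N_m(\rho)$ members. For this set $w_m\le W$, so (19) is at most $\log N_m(\rho)$.

Divide the other models into the shells $\{k:S/2<S_k\le S\}$, with $S=2^j\rho$ and $j\ge1$. A nonempty shell has $N\le N_m(S)$ members, and $X=\log(W/w_m)$ is the variable of Lemma 9. Since $W\le\min(1,e^X)$, the right side of (19) is at most $h(X)$, where

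$$h(x)=\min(1,e^x)\,(\log N-x)_+.$$

The suprema of $h$ over the intervals $[i,i+1]$, $i\in\mathbb Z$, sum to at most $K\ell^2$. Lemma 9 then gives $\mathbb Eh(X)\le K\ell^{5/2}/\sqrt S$. Summing over shells proves (18).

For the last claim, (4) gives $N_m(t)\le q(2t+1)$. Take $\rho=(\log3q)^5$. Then $\log2N_m(2^j\rho)\le K(j+\log3q)$, so the series in (18) is bounded by an absolute constant. □

### B. Leading-Term Models

Let model $k$ be spanned by the first $k$ coordinate vectors, for $k=0,\dots,n$.

*Theorem 11:* Fix $\beta>0$, and consider the mixture (2) over the leading-term models with equal $\pi_k$. If $\beta\le1/2$, its regret is bounded uniformly in $n$. If $\beta>1/2$, its regret is at least $c_\beta\sqrt n$ for all large $n$, where $c_\beta>0$.

*Proof:* For $\beta<1/2$, apply Theorem 4(a) and (4), with $C_k=\log\coth(c/2)$ and $c=\kappa/(1+\beta)$. For $\beta=1/2$, apply Theorem 10 with $q=1$.

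Now let $\beta>1/2$ and fix $t>0$. Take $\mu_i=0$ for $i<n$ and $\mu_n=(n+t\sqrt{6n})^{1/2}$. Then $r_*=r_n=n$, and (10) gives

$$r-r_*\ge\mathbb E\big[\min_k\hat r_k-\hat r_n\big]+(2\beta-1)\,\mathbb EV. \tag{20}$$

We estimate the two terms in turn. Let $\varphi$ be the standard normal density, and put

$$U_k=\hat r_0-\hat r_k=\sum_{i\le k}(Y_i^2-2).$$

For $k<n$, this is a random walk with drift $-1$, and $\mathbb Ee^{U_k/4}=(2/e)^{k/2}$. Hence $\mathbb E\max_{k<n}U_k$ is bounded in $n$. Also, $U_n/\sqrt{6n}$ converges in law to $\mathcal N(t,1)$ and has bounded second moment. We have

$$\min_k\hat r_k-\hat r_n\ge-(-U_n)_+-\max_{k<n}U_k.$$

Since $\mathbb E(z-t)_+\le\varphi(t)/t^2$ for a standard normal $z$, the first term of (20) is at least

$$-\sqrt{6n}\,\big(\varphi(t)/t^2+o(1)\big). \tag{21}$$

For the second term, the last coordinate alone gives $V\ge w_n(1-w_n)Y_n^2$. The log odds of $w_n$ equal $\beta(Y_n^2-H)/2$, where

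$$H=2-U_{n-1}+\frac2\beta\log\sum_{k<n}e^{\beta U_k/2}$$

is independent of $Y_n$. The sum inside the logarithm is at least $1$, and it is bounded in probability because the drift is negative. So $(H-n)/\sqrt{2n}$ converges in law to $\mathcal N(0,1)$.

When $|Y_n^2-H|\le2/\beta$, we have $w_n(1-w_n)>1/6$. Given $H=n+z\sqrt{2n}$, this event contains an interval of values of $Y_n$ around $\sqrt H$, of length $(2+o(1))/(\beta\sqrt n)$. On that interval $Y_n^2=(1+o(1))n$. Moreover, $\sqrt H-\mu_n\to z/\sqrt2-t\sqrt{3/2}$. These limits are uniform for bounded $z$. As $V\ge0$, it follows that

$$\liminf_{n\to\infty}\frac{\mathbb EV}{\sqrt n}\ge\frac1{3\beta}\int\varphi\Big(\frac z{\sqrt2}-t\sqrt{\tfrac32}\Big)\varphi(z)\,dz=\frac{\sqrt6}{9\beta}\,\varphi(t). \tag{22}$$

Combining (20)–(22),

$$\liminf_{n\to\infty}\frac{r-r_*}{\sqrt n}\ge\sqrt6\,\varphi(t)\Big[\frac{2\beta-1}{9\beta}-\frac1{t^2}\Big].$$

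This is positive once $t^2>9\beta/(2\beta-1)$. □

The restriction $\beta\le1/2$ in [1] is therefore necessary for a logarithmic remainder even for leading-term models. Within that range, their mixture pays only a constant on these models.

## References

[1] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, pp. 3396–3410, 2006.

[2] A. B. Tsybakov, "Optimal rates of aggregation," in *Learning Theory and Kernel Machines (Lecture Notes in Artificial Intelligence)*, vol. 2777. Springer, 2003, pp. 303–313.

[3] P. C. Bellec, "Optimal bounds for aggregation of affine estimators," *Ann. Statist.*, vol. 46, pp. 30–59, 2018.

[4] A. Dalalyan and A. B. Tsybakov, "Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity," *Machine Learning*, vol. 72, pp. 39–61, 2008.

[5] A. S. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Ann. Statist.*, vol. 40, pp. 2327–2355, 2012.

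[6] D. Dai, P. Rigollet, L. Xia, and T. Zhang, "Aggregation of affine estimators," *Electron. J. Statist.*, vol. 8, pp. 302–327, 2014.

[7] J. Peng, "Optimal rates for aggregation of affine estimators," arXiv:2609.07166, 2026.

[8] A. Kneip, "Ordered linear smoothers," *Ann. Statist.*, vol. 22, pp. 835–866, 1994.

[9] Yu. Golubev, "Exponential weighting and oracle inequalities for projection methods," arXiv:1206.4285, 2012.

[10] E. Chernousova, Yu. Golubev, and E. Krymova, "Ordered smoothers with exponential weighting," *Electron. J. Statist.*, vol. 7, pp. 2395–2419, 2013.

[11] P. C. Bellec and D. Yang, "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers," in *Proc. Int. Conf. Machine Learning*, 2020; arXiv:1905.12517.

[12] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Local risk bounds for statistical aggregation," arXiv:2306.17151, 2023.

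[13] E. I. George, "Minimax multiple shrinkage estimation," *Ann. Statist.*, vol. 14, pp. 188–205, 1986.

[14] X. Chen, J. M. Klusowski, and Y. S. Tan, "Error reduction from stacked regressions," arXiv:2309.09880, 2023.

[15] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

[16] J. Avron, R. Seiler, and B. Simon, "The index of a pair of projections," *J. Funct. Anal.*, vol. 120, pp. 220–237, 1994.

[17] V. Chernozhukov, D. Chetverikov, and K. Kato, "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probab. Theory Related Fields*, vol. 162, pp. 47–70, 2015.
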